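\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\xhat}{\hat{\mathbf{x}}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Convergence Proof of the Learned Inexact Descent Algorithm for Low-Dose CT Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Zhang, Alvandipour, Xia, Zhang, Ye and Chen for their Efficient Learned Descent Algorithm (ELDA). The theorem says that the iterates at which the smoothing parameter is reduced have an accumulation point, and that all such points are Clarke stationary. We write the objective and its smoothings as maxima of one family of smooth functions. This formula bounds the iterates, and in the limit it produces a smooth function that touches the objective from below with zero gradient. The proof uses no Lipschitz estimate and no subdifferential calculus, and it needs only continuously differentiable data and a coercive objective.
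\end{abstract}

\section{Introduction}
Lowering the radiation dose in computed tomography (CT) makes the measurements noisy, so that a good reconstruction depends on a good regularizer. Regularizers learned from data work well in practice, but they lead to nonsmooth and nonconvex minimization problems. Zhang et al.\ \cite{elda} proposed ELDA for such problems. It tries a learned update on a smoothed objective, falls back on a gradient step if that update fails a descent test, and reduces the smoothing whenever the gradient is small. Their main result \cite[Theorem 4.4]{elda} is that the iterates at which a reduction occurs accumulate, and do so only at Clarke stationary points.

The original proof has several technical parts. It estimates Lipschitz constants for the gradients of both regularizers, compares smoothing levels case by case, and matches the smoothed gradient against an explicit formula for the Clarke subdifferential. One of the estimates and the formula come from the earlier paper \cite{lda}. In this work we show that none of these parts is needed. Our contributions are the following.
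\begin{itemize}
\item We prove the whole theorem from two lemmas of a few lines each, using only calculus and compactness. A single maximum formula gives both boundedness and stationarity.
\item The proof needs fewer hypotheses. Continuity of the gradients replaces all Lipschitz and boundedness assumptions on them.
\item We make explicit the condition on the step sizes that is implicit in \cite{elda}. A prescribed sequence of trial steps guarantees infinitely many reductions exactly when its sum diverges.
\end{itemize}

Section \ref{sec:related} reviews earlier proofs and credits the ideas we use. Section \ref{sec:method} recalls the model and the algorithm. Section \ref{sec:convergence} contains the entire proof. Section \ref{sec:examples} examines the hypotheses and compares the proof with existing ones.

\section{Related Works}\label{sec:related}
The rule for reducing the smoothing parameter comes from the smoothing gradient methods of C.~Zhang and X.~Chen \cite{spg} and X.~Chen \cite{xchen}. So does the outline that we and the later papers follow: rule out finitely many reductions, then pass to the limit. The second step is known as gradient consistency. Burke and Hoheisel \cite{bh} proved it for convex composite functions using epi-convergence and subdifferential calculus, and Kume and Yamada \cite{ky} treat weakly convex outer functions.

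Y.~Chen, Liu, Ye and Zhang \cite{lda} brought this scheme to learned regularizers in their Learnable Descent Algorithm (LDA). They derived the smoothed objective $\phi_\eps$ from Nesterov's dual formula \cite{nesterov} and used $\phi_\eps+m\eps/2$ as a merit function. Their subdifferential formula and Lipschitz estimate \cite[Lemmas 3.1 and 3.2]{lda} underlie the analysis of ELDA. Both are quoted again in the two-block analysis of Ding et al.\ \cite{lama}, which shortens the comparison of smoothing levels, and in the 2026 analysis of a modified ELDA by Y.~Chen, Ding and Ye \cite{transfer}. The abstract framework of \cite{lpam} takes Lipschitz gradients, monotonicity of the merit function and gradient consistency as hypotheses.

The tools in our proof are classical. We take the dual formula from \cite{nesterov,lda} and the merit function from \cite{lda}. Analyzing a backtracking search by compactness is a textbook technique \cite[Section 1.2]{bertsekas}. Passing to a limit of bounded multipliers is also standard; see \cite[Theorem 8.2]{zhao} for a recent instance. Certifying a subgradient by a smooth minorant is the easy direction of \cite[Proposition 8.5]{rw}. The simplification comes from moving the shift $m\eps/2$ inside the dual formula and keeping the dual variable to the end of the argument. No result of these works is assumed below.

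\section{Method}\label{sec:method}
This section restates the setting of \cite{elda}, with the trained parameters held fixed. The reconstruction problem is
\begin{equation}\label{eq:model}
\min_{\xbf\in\R^n}\ \phi(\xbf):=f(\xbf)+\hat r(\xbf)+\lambda\overline r(\xbf),
\end{equation}
where $f$ is a data fidelity term, such as $\frac12\|A\xbf-\mathbf b\|^2$, and $\lambda$ is a constant. All norms are Euclidean.

\subsection{Regularization Term in Model \eqref{eq:model}}
Let $\gbf_1,\dots,\gbf_m:\R^n\to\R^d$ be the learned feature maps. The sparsity regularizer and the nonlocal regularizer are
\[
\hat r(\xbf)=\sum_{i=1}^m\|\gbf_i(\xbf)\|,\qquad
\overline r(\xbf)=\sum_{(i,j)}\mathcal W_{ij}\|\hat\gbf_i(\xbf)-\hat\gbf_j(\xbf)\|^2 .
\]
Here each $\hat\gbf_i$ stacks $\kappa$ adjacent feature vectors, and $\mathcal W_{ij}=\exp(-\|\hat\gbf_i(\xbf)-\hat\gbf_j(\xbf)\|^2/\delta^2)$. As in the analysis of \cite{elda}, the bandwidth $\delta>0$ is a constant. We put $F:=f+\lambda\overline r$. By the chain rule, $F$ is $C^1$ whenever $f$ and the $\gbf_i$ are, and this is all we need to know about $\overline r$.

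For $\eps>0$ the smoothed objective is
\begin{equation}\label{eq:smooth}
\phi_\eps(\xbf):=F(\xbf)+\sum_{i=1}^m h_\eps(\gbf_i(\xbf)),\qquad
h_\eps(\zbf):=\begin{cases}\|\zbf\|^2/(2\eps),&\|\zbf\|\le\eps,\\ \|\zbf\|-\eps/2,&\|\zbf\|>\eps.\end{cases}
\end{equation}
The two pieces of $h_\eps$ agree in value and gradient where $\|\zbf\|=\eps$. Thus $h_\eps$ is $C^1$, with $\nabla h_\eps(\zbf)=\zbf/\max\{\eps,\|\zbf\|\}$.

\subsection{Inexact Learned Descent Algorithm}
Iteration $k$ starts from a point $\xbf_k$, a smoothing level $\eps_k$ and a trial step $\alpha_k>0$. In \cite{elda} it first forms the candidate
\begin{equation}\label{eq:candidate}
\ubf_{k+1}=\zbf_{k+1}-\tau_k\nabla r_{\eps_k}(\zbf_{k+1}),\qquad \zbf_{k+1}=\xbf_k-\alpha_k\nabla f(\xbf_k),
\end{equation}
where $r_\eps:=\phi_\eps-f$, the step $\tau_k$ is learned, and $\nabla r_{\eps_k}$ may be inexact. We allow $\ubf_{k+1}$ to be any point of $\R^n$. It is accepted if
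\begin{equation}\label{eq:utest}
\|\nabla\phi_{\eps_k}(\xbf_k)\|\le c\|\ubf_{k+1}-\xbf_k\|
\quad\text{and}\quad
\phi_{\eps_k}(\xbf_k)-\phi_{\eps_k}(\ubf_{k+1})\ge\frac\iota2\|\ubf_{k+1}-\xbf_k\|^2 .
\end{equation}
Otherwise a safeguard gradient step $\vbf_{k+1}$ is shortened until
\begin{equation}\label{eq:vtest}
\phi_{\eps_k}(\xbf_k)-\phi_{\eps_k}(\vbf_{k+1})\ge\tau\|\vbf_{k+1}-\xbf_k\|^2 .
\end{equation}
In Algorithm \ref{alg:elda} we write $t_k$ for the step after backtracking, to distinguish it from $\alpha_k$. The stopping tests are omitted because the theorem concerns the infinite sequence.

\begin{algorithm}[tbh]
\caption{ELDA \cite{elda}}\label{alg:elda}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\xbf_0\in\R^n$, $\rho,\gamma\in(0,1)$ and $\eps_0,\sigma,c,\iota,\tau>0$.
\FOR{$k=0,1,2,\dots$}
\STATE Take a trial step $\alpha_k>0$ and a candidate $\ubf_{k+1}$, and put $t_k=\alpha_k$.
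\IF{\eqref{eq:utest} holds}
\STATE $\xbf_{k+1}=\ubf_{k+1}$.
\ELSE
\STATE While $\vbf_{k+1}=\xbf_k-t_k\nabla\phi_{\eps_k}(\xbf_k)$ violates \eqref{eq:vtest}, replace $t_k$ by $\rho t_k$.
\STATE $\xbf_{k+1}=\vbf_{k+1}$.
\ENDIF
\STATE If the \emph{reduction criterion} $\|\nabla\phi_{\eps_k}(\xbf_{k+1})\|<\sigma\gamma\eps_k$ holds, $\eps_{k+1}=\gamma\eps_k$. If not, $\eps_{k+1}=\eps_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:convergence}
We assume the following throughout. Both conditions follow from (A1)--(A3) of \cite{elda}.

\smallskip
\noindent(H1): $f$ and $\gbf_1,\dots,\gbf_m$ are continuously differentiable.

\noindent(H2): $\phi$ is coercive.
\smallskip

\noindent Then $\phi$ is locally Lipschitz, is bounded below, and has compact sublevel sets. To show that reductions keep occurring, and for nothing else, we also need a condition on the trial steps.

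\smallskip
\noindent(S): Either $\sum_k\alpha_k=\infty$, or $\alpha_{k+1}=t_k$ for all $k$.
\smallskip

\noindent This covers a fixed trial step, any trial steps bounded away from zero, and a search that resumes from its last value. Section \ref{sec:steps} shows that it cannot be dropped.

\begin{definition}[Clarke subdifferential and stationary point \cite{clarke}]\label{def:clarke}
Put
\[
\phi^\circ(\xbf;\vbf):=\limsup_{\zbf\to\xbf,\ t\downarrow0}\frac{\phi(\zbf+t\vbf)-\phi(\zbf)}{t},\qquad
\partial\phi(\xbf):=\{\wbf:\langle\wbf,\vbf\rangle\le\phi^\circ(\xbf;\vbf)\text{ for all }\vbf\in\R^n\}.
\]
We call $\xbf$ Clarke stationary if $0\in\partial\phi(\xbf)$, that is, if $\phi^\circ(\xbf;\vbf)\ge0$ for all $\vbf$.
\end{definition}

Write $\Phi_\eps:=\phi_\eps+m\eps/2$ for $\eps>0$ and $\Phi_0:=\phi$. Replacing $\phi_\eps$ by $\Phi_\eps$ changes nothing in the algorithm. Let $\Ycal$ be the compact set of all $\ybf=(\ybf_1,\dots,\ybf_m)$ with $\ybf_i\in\R^d$ and $\|\ybf_i\|\le1$, and define
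\begin{equation}\label{eq:Q}
Q_\eps(\xbf,\ybf):=F(\xbf)+\sum_{i=1}^m\Big(\langle\ybf_i,\gbf_i(\xbf)\rangle+\frac\eps2\big(1-\|\ybf_i\|^2\big)\Big).
\end{equation}
By (H1), $Q_\eps(\xbf,\ybf)$ and $\nabla_\xbf Q_\eps(\xbf,\ybf)$ are jointly continuous in $(\eps,\xbf,\ybf)$, including at $\eps=0$.

\begin{lemma}\label{lem:max}
For all $\eps\ge0$ and $\xbf\in\R^n$,
\begin{equation}\label{eq:max}
\Phi_\eps(\xbf)=\max_{\ybf\in\Ycal}Q_\eps(\xbf,\ybf),
\end{equation}
and this quantity is nondecreasing in $\eps$. If $\eps>0$, then $\nabla\Phi_\eps(\xbf)=\nabla_\xbf Q_\eps(\xbf,\ybf)$ at the maximizer $\ybf$.
\end{lemma}

\begin{proof}
For $\eps=0$, \eqref{eq:max} follows from $\|\zbf\|=\max_{\|\wbf\|\le1}\langle\wbf,\zbf\rangle$. For $\eps>0$, the $i$th summand in \eqref{eq:Q} is $-\frac\eps2\|\ybf_i-\gbf_i(\xbf)/\eps\|^2$ plus a term free of $\ybf_i$. Its maximizer is therefore the projection of $\gbf_i(\xbf)/\eps$ onto the unit ball, namely $\ybf_i=\nabla h_\eps(\gbf_i(\xbf))$, where it takes the value $h_\eps(\gbf_i(\xbf))+\eps/2$. This gives \eqref{eq:max}, and the chain rule in \eqref{eq:smooth} gives the gradient. Monotonicity holds because $1-\|\ybf_i\|^2\ge0$ on $\Ycal$.
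\end{proof}

The second lemma says that, away from critical points, all short gradient steps pass the test \eqref{eq:vtest}.

\begin{lemma}\label{lem:step}
Let $\eps>0$, and let $S$ be a compact set on which $\nabla\Phi_\eps$ does not vanish. There is $\beta>0$ such that, for all $\xbf\in S$ and $0<t\le\beta$, with $\pbf=\nabla\Phi_\eps(\xbf)$,
\begin{equation}\label{eq:step}
\Phi_\eps(\xbf)-\Phi_\eps(\xbf-t\pbf)\ge\frac t2\|\pbf\|^2\ge\tau\|t\pbf\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The continuous function $(\xbf,s)\mapsto\langle\nabla\Phi_\eps(\xbf-s\pbf),\pbf\rangle-\frac12\|\pbf\|^2$ is positive on $S\times\{0\}$. By compactness it is positive on $S\times[0,\beta]$ for some $0<\beta\le1/(2\tau)$. Integrating over $s\in[0,t]$ gives the first inequality, and $t\le1/(2\tau)$ gives the second.
\end{proof}

We can now prove the convergence theorem, which contains \cite[Theorem 4.4]{elda}.

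\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and run Algorithm \ref{alg:elda} from any $\xbf_0$ with any candidates.
\begin{enumerate}
\item[(i)] Every line search terminates, and $\{\xbf_k\}$ is bounded.
\item[(ii)] Under (S), the reduction criterion holds at infinitely many indices.
\item[(iii)] Whenever it holds at infinitely many indices $k_1<k_2<\cdots$, the sequence $\{\xbf_{k_l+1}\}$ has an accumulation point, and each of its accumulation points is Clarke stationary for \eqref{eq:model}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\nabla\Phi_{\eps_k}(\xbf_k)=0$, then \eqref{eq:vtest} holds at once. Otherwise the search terminates by Lemma \ref{lem:step} with $S=\{\xbf_k\}$. Put $E_k:=\Phi_{\eps_k}(\xbf_k)$. The monotonicity in Lemma \ref{lem:max} and the tests \eqref{eq:utest} and \eqref{eq:vtest} give
\[
\phi(\xbf_k)\le E_k\qquad\text{and}\qquad E_{k+1}\le\Phi_{\eps_k}(\xbf_{k+1})\le E_k .
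\]
So all iterates lie in the compact set $\{\phi\le E_0\}$. Since $E_k\ge\min\phi$, the decrements $\Delta_k:=E_k-E_{k+1}\ge0$ have a finite sum.

\smallskip
(ii) Suppose there are only finitely many reductions. Then for all large $k$ the level $\eps_k$ equals a fixed $\eps$, and $\xbf_k$ lies in the compact set
\[
S=\{\xbf:\ \phi(\xbf)\le E_0,\ \|\nabla\Phi_\eps(\xbf)\|\ge\eta\},\qquad\eta:=\sigma\gamma\eps .
\]
Take $\beta$ from Lemma \ref{lem:step}. For such $k$, an accepted candidate gives $\Delta_k\ge\frac\iota2(\eta/c)^2$ by \eqref{eq:utest}, and a safeguard step with $t_k>\rho\beta$ gives $\Delta_k\ge\tau(\rho\beta\eta)^2$ by \eqref{eq:vtest}. As $\Delta_k\to0$, eventually every step is a safeguard step with $t_k\le\rho\beta$. It involves no backtracking, because a previous trial $t_k/\rho\le\beta$ would have passed \eqref{eq:vtest}. By \eqref{eq:step}, for all large $k$,
\[
t_k=\alpha_k\qquad\text{and}\qquad\Delta_k\ge\alpha_k\eta^2/2 .
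\]
Hence $\sum_k\alpha_k<\infty$. This contradicts both alternatives in (S), since under the second one $\alpha_k$ would eventually be a positive constant.

\smallskip
(iii) An accumulation point exists by (i). Let $\xhat$ be any one. For $k\in\{k_1,k_2,\dots\}$, let $\ybf^k$ maximize $Q_{\eps_k}(\xbf_{k+1},\cdot)$ over $\Ycal$. Lemma \ref{lem:max} and the reduction criterion give
\[
\phi(\xbf_{k+1})\le Q_{\eps_k}(\xbf_{k+1},\ybf^k)\qquad\text{and}\qquad
\|\nabla_\xbf Q_{\eps_k}(\xbf_{k+1},\ybf^k)\|<\sigma\gamma\eps_k .
\]
Infinitely many reductions force $\eps_k\to0$. Pass to the limit along a subsequence on which $\xbf_{k+1}\to\xhat$ and $\ybf^k\to\hat\ybf\in\Ycal$. The $C^1$ function $q:=Q_0(\cdot,\hat\ybf)$ then satisfies $\phi(\xhat)\le q(\xhat)$ and $\nabla q(\xhat)=0$. Also $q\le\phi$ everywhere, by \eqref{eq:max}. Therefore
\begin{equation}\label{eq:frechet}
\phi(\xbf)-\phi(\xhat)\ \ge\ q(\xbf)-q(\xhat)\ =\ o(\|\xbf-\xhat\|)\qquad\text{as }\xbf\to\xhat .
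\end{equation}
Taking $\zbf=\xhat$ in the upper limit of Definition \ref{def:clarke} gives $\phi^\circ(\xhat;\vbf)\ge0$ for every $\vbf$.
\end{proof}

\section{Examples and Comparison}\label{sec:examples}
Nothing in this section is needed for the proof.

\subsection{Parameter Study}\label{sec:steps}
The statement in \cite{elda} lists no condition on $\alpha_k$, but its proof uses one. A safeguard step passing \eqref{eq:vtest} lowers $\phi_\eps$ by at least $\tau t_k^2\|\nabla\phi_\eps(\xbf_k)\|^2$. (In \cite[(24)]{elda} the squared step is misprinted in the denominator.) The proof of \cite[Lemma 4.2]{elda} sums these bounds with a constant independent of $k$, which requires the steps to stay away from zero. Condition (S) includes that case, and for prescribed steps it is sharp.

Indeed, let $\alpha_k>0$ be any summable sequence, and choose $\mu>0$ with $\mu\sum_k\alpha_k\le\frac12$. Take $n=1$, $f(x)=\mu x^2/2$, all $\gbf_i\equiv0$, and $x_0=2\sigma\eps_0/\mu$. Then (A1)--(A3) of \cite{elda} hold and $\phi_\eps=\phi=f$. With the candidate \eqref{eq:candidate}, either branch gives $x_{k+1}=(1-\mu t_k)x_k$ with $0<t_k\le\alpha_k$. Thus for all $k$,
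\[
f'(x_k)=\mu x_k\ge\mu x_0\Big(1-\mu\sum_j\alpha_j\Big)\ge\sigma\eps_0>\sigma\gamma\eps_0 .
\]
No reduction ever occurs, and the iterates converge to a point that is not stationary.

\subsection{Variants Covered by the Same Proof}
The experiments in \cite{elda} freeze the weights $\mathcal W_{ij}$ at $\xbf_0$. In that case $\nabla\overline r$ need not be globally Lipschitz, even under (A2) of that paper. For example, with $n=d=\kappa=1$, $m=2$, $g_1(x)=2x+\sin x$ and $g_2\equiv0$, the function $\overline r$ is a positive multiple of $g_1^2$, whose second derivative is unbounded. Theorem \ref{thm:main} still applies, because $F$ is $C^1$.

The modified ELDA of \cite{transfer} starts each search from a fixed step and replaces $\tau$ by a constant multiple of $1/\eps_k$. Our proof covers this too, since it uses the value of $\tau$ only at a fixed smoothing level.

\subsection{Comparison with Existing Proofs}
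Table \ref{tab:compare} lists the parts of the earlier proofs and what replaces each of them.

\begin{table}[h]
\centering
\caption{Ingredients of the earlier proofs and their replacements.}\label{tab:compare}
\smallskip
\begin{tabular}{p{0.40\textwidth}p{0.16\textwidth}p{0.34\textwidth}}
\toprule
\textbf{Ingredient}&\textbf{Used in}&\textbf{Replacement}\\
\midrule
Lipschitz constant of $\nabla\overline r$&\cite{elda}&None needed\\
Lipschitz constant of the gradient of the smoothed $\hat r$, and the resulting quadratic bound&\cite{elda,lda,lama,transfer}&Continuity (Lemma \ref{lem:step})\\
Piecewise comparison of smoothing levels&\cite{elda,lda,lama}&$1-\|\ybf_i\|^2\ge0$ in \eqref{eq:Q}\\
Formula for $\partial\phi$, with separate treatment of vanishing features&\cite{elda,lda,lama,transfer}&The minorant $q$ in \eqref{eq:frechet}\\
\bottomrule
\end{tabular}
\end{table}

Another route is to combine the scheme of \cite{xchen} with the gradient consistency theorem of \cite{bh}. That route still needs (i) and (ii) for the two tests of ELDA, and it rests (iii) on epi-convergence and a nonsmooth chain rule. Here (iii) is one passage to the limit in two inequalities between continuous functions.

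The Lipschitz estimates remain useful for the iteration complexity bounds of \cite{lda,transfer}. Those bounds are not part of the theorem considered here, and our argument gives no rate.

\section{Conclusion}
The convergence theorem for ELDA follows from one maximum formula and the continuity of the gradient. The resulting proof is elementary and self-contained. It holds for arbitrary learned candidates, and for all continuously differentiable fidelity terms and feature maps that make the objective coercive.

\end{document}
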